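\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bo}{\mathbf{o}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Loss}{\mathrm{Loss}}
\newcommand{\Lb}{\mathrm{Loss}^{\mathrm{batch}}}
\newcommand{\Pass}{\mathrm{Pass}}
\newcommand{\Res}{\mathrm{Res}}

\title{Batch Normalization Is Blind Only to Diagonal Quadratics:\\ A Sharp Bound for Arbitrary Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

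\begin{document}
\maketitle

\begin{abstract}
Zhou et al.\ proved that batch normalization (BN) passes no gradient from a linear or diagonal quadratic loss term shared by all samples. We prove the converse for every batch size $n\ge5$, with the optimal constant. Average over all mini-batches with a prescribed mean and covariance, and subtract the best shared diagonal quadratic from the losses. Then the squared norm of the batch gradient is at least $c_n=n(n+3)(n-3)(n-4)/(n-1)^4$ times, and at most $1+6/(n-1)$ times, the sum of the squared norms of the remaining per-sample gradients. This holds for any number of channels, any covariance, and arbitrary losses, which may differ between samples. A quintic attains $c_n$ for every covariance. The threshold $n\ge5$ is exact: at $n=4$, BN is blind to exactly one more loss per channel.
\end{abstract}

\section{Introduction}

Batch normalization \cite{ioffe} is a standard component of deep networks. Because it couples the samples of a mini-batch, their gradients can cancel on the way back through the layer. Zhou, Shen, Chen, Tang and Zhang \cite{zhou} identified three such cancellations in a second-order Taylor expansion of the loss. The shared first-order term contributes no gradient, and neither does the shared diagonal of the Hessian. The off-diagonal part loses the component that is linearly correlated with the channel under consideration.

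These identities leave open how much of a given loss gets through. They do not address the Taylor remainder, which need not be small, since standardized features have unit variance. They also do not address the part of the loss that varies with the label. Further cancellations could occur in either part.

In this paper, we treat the whole loss. Call
\[
q(\by)=\sum\nolimits_{d=1}^D\big(a_dy_d+\tfrac12b_dy_d^2\big)
\]
a \emph{diagonal quadratic}. {\bf We prove that, after one shared diagonal quadratic is removed, cancellation between samples destroys less than a fraction $15/(n-1)^2$ of the mean squared gradient, and we find the worst fraction exactly.} The result covers both a loss common to all samples and losses that vary between samples. We reach three conclusions, stated in Theorems~\ref{th:1}, \ref{th:2} and \ref{th:3}.

\smallskip
\noindent{\bf 1.} \emph{On the mini-batches with any prescribed mean and covariance, the mean squared gradient equals the squared distance of the losses from a shared diagonal quadratic, up to a factor between $c_n$ and $1+6/(n-1)$. The constant $c_n$ is optimal for every covariance.}

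\noindent{\bf 2.} \emph{For independent Gaussian channels, one quadratic serves all mini-batches, and both optimal constants are explicit.}

\noindent{\bf 3.} \emph{For $n\ge5$, shared diagonal quadratics are the only losses, up to constants, to which BN is blind on every mini-batch. For $n=4$ there is one more loss per channel, and for $n=3$ there are infinitely many.}

\section{Related work}

The closest work is \cite{zhou}, whose Theorems 1--3 are the three cancellations above. To our knowledge, no converse or lower bound for general losses has been given. Santurkar \emph{et al.}~\cite{santurkar} used the backward formula of BN to bound the gradient from above. Yang \emph{et al.}~\cite{yang} expanded a scalar activation after BN in Gegenbauer polynomials. They expressed the rate of gradient explosion in wide random networks through the values of these polynomials at $-1/(n-1)$. The same values enter our proofs.

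Our starting point also draws on work on the Kac walk. Carlen, Carvalho and Loss \cite{ccl} and Carlen, Geronimo and Loss \cite{cgl} studied sums of one-particle functions under conservation laws through a two-particle correlation operator. Lemma~\ref{le:1} adapts their splitting into symmetric and non-symmetric parts. The exact cancellations in one channel have classical explanations. They occur in the degrees in which the regular simplex is a design of harmonic index \cite{bot}, and for smooth losses they can be counted with the rank bounds of Bol and Chern for webs \cite{webs}. We therefore claim no novelty for the case $D=1$ of Theorem~\ref{th:3}.

The main new step concerns losses of many correlated channels. Here the relevant operator is a sum of non-commuting parts, some of which have eigenvalues below the bound that we need. We show that the other eigenvalues always compensate, so that the worst loss depends on a single channel.

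\section{What passes through the BN operation}

Let $\bX\in\R^{D\times n}$ contain the features of $n$ samples, and put $m=n-1$. Let $\bx_d\in\R^n$ be the $d$-th row (channel), with mean $\mu_d$ and variance $\sigma_d^2=\|\bx_d-\mu_d\one\|^2/n$. We only consider mini-batches with all $\sigma_d>0$. As in \cite{zhou}, we set the stabilizer $\varepsilon$ to zero. The standardized matrix $\bY$ has rows $\by_d=(\bx_d-\mu_d\one)/\sigma_d$ and columns $\by^{(i)}$, and $\bR=\bY\bY^\top/n$ is the correlation matrix of the batch.

The affine phase of BN and all later layers are absorbed into per-sample losses, so that $\Lb=\sum_i\Loss_i(\by^{(i)})$. Fix a channel $d$, and write $\varphi_i=\partial_d\Loss_i$ and $\bg_d=(\varphi_i(\by^{(i)}))_{i=1}^n$. The backward formula of BN \cite{ioffe,zhou} is
\begin{equation}\label{eq:back}
\sigma_d\frac{\partial\Lb}{\partial\bx_d}=\bP_d\,\bg_d,\qquad
\bP_d=I-\tfrac1n\one\one^\top-\tfrac1n\by_d\by_d^\top .
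\end{equation}
Here $\bP_d$ is the orthogonal projection onto $\{\one,\by_d\}^\perp$. For a random mini-batch, we compare
\begin{align}
\Pass_d&=\E\Big\|\sigma_d\frac{\partial\Lb}{\partial\bx_d}\Big\|^2=\E\|\bP_d\bg_d\|^2,\\
\Res_d&=\min_{a,b\in\R}\ \sum_{i=1}^n\E\Big[(\bP_d)_{ii}\,\big(\varphi_i(\by^{(i)})-a-b\,y_d^{(i)}\big)^2\Big].\label{eq:res}
\end{align}
The weight $(\bP_d)_{ii}=1-(1+(y_d^{(i)})^2)/n$ lies in $[0,1]$ and averages $1-2/n$ over the batch. By \eqref{eq:back}, the $i$-th term of \eqref{eq:res} is the mean squared gradient, scaled by $\sigma_d^2$, that the single loss $\Loss_i-q$ sends through BN when $(a_d,b_d)=(a,b)$. Thus $\sum_d\Res_d$ is a squared weighted Sobolev distance from the losses to a shared diagonal quadratic. We always assume $\Res_d<\infty$.

\textbf{The rotation law.} Take any mini-batch $\bX_0$, and let $\bO$ be Haar distributed on the orthogonal $n\times n$ matrices with $\bO\one=\one$. We call the law of $\bX=\bX_0\bO$ the \emph{rotation law of $\bX_0$}. It is the uniform law on the mini-batches that have the same mean and covariance as $\bX_0$. For i.i.d.\ Gaussian samples with any covariance, it is the conditional law given these two batch statistics.

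For an exchangeable batch and functions $\varphi,\chi$ on $\R^D$, define
\[
\langle\varphi,\chi\rangle_d=\E\big[(\bP_d)_{11}\varphi(\by^{(1)})\chi(\by^{(1)})\big],\qquad
B(\varphi,\chi)=\E\big[(\bP_d)_{12}\varphi(\by^{(1)})\chi(\by^{(2)})\big].
\]
The form $B$ is symmetric, and it is bounded because $(\bP_d)_{12}^2\le(\bP_d)_{11}(\bP_d)_{22}$. Write $B(\varphi)=B(\varphi,\varphi)$ and $\mathcal N=\mathrm{span}\{1,y_d\}$. The first lemma separates the shared loss from the differences between samples, which correspond to Cases 1 and 2 of \cite{zhou}.

\begin{lemma}[proven in Appendix~\ref{app:lem}]\label{le:1}
Let the batch be exchangeable. Put $\bar\varphi=\frac1n\sum_i\varphi_i$ and $\chi_i=\varphi_i-\bar\varphi$, and let $\varphi^\perp$ be the component of $\bar\varphi$ orthogonal to $\mathcal N$. Then
\[
\Res_d=n\|\varphi^\perp\|_d^2+\sum_i\|\chi_i\|_d^2,\qquad
\Pass_d=n\big(\|\varphi^\perp\|_d^2+mB(\varphi^\perp)\big)+\sum_i\big(\|\chi_i\|_d^2-B(\chi_i)\big).
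\]
\end{lemma}

The second lemma is the core of the paper. It involves the constant
\begin{equation}\label{eq:c}
c_n=\frac{n(n+3)(n-3)(n-4)}{(n-1)^4}=1-\frac{15m^2-10m-24}{m^4}.
\end{equation}

\begin{lemma}[proven in Appendix~\ref{app:lem}]\label{le:2}
Let $n\ge5$. Under any rotation law,
\[
-\frac1m\|\varphi\|_d^2\le B(\varphi)\le\frac6{m^2}\|\varphi\|_d^2\quad\text{for all }\varphi,\qquad
B(\varphi)\ge-\frac{1-c_n}{m}\|\varphi\|_d^2\quad\text{for }\varphi\perp\mathcal N .
\]
\end{lemma}

\begin{theorem}[proven in Appendix~\ref{app:thm}]\label{th:1}
Let $n\ge5$ and $D\ge1$, and let $\bX$ have the rotation law of an arbitrary mini-batch $\bX_0$. For all losses $\Loss_1,\dots,\Loss_n$ and every channel $d$,
\[
c_n\,\Res_d\ \le\ \Pass_d\ \le\ \Big(1+\frac6{n-1}\Big)\Res_d .
\]
For every $\bX_0$, the lower bound is attained, with $\Res_d>0$, by the shared loss $y_d^5-\frac{10(n-1)}{n+5}y_d^3$.
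\end{theorem}

The quadratic that is removed has an explicit description.

\begin{corollary}[proven in Appendix~\ref{app:thm}]\label{co:1}
In Theorem~\ref{th:1}, suppose that $\bar L=\frac1n\sum_i\Loss_i$ is $C^2$. There are probability measures $\omega,\omega'$ on $\R^D$, depending only on $\bX_0$ and $d$, such that the minimum in \eqref{eq:res} is attained at
\[
a=\int\partial_d\bar L\,d\omega,\qquad b=\bar H_{dd}+\sum_{j\ne d}\bR_{dj}\bar H_{dj},\qquad\text{where }\bar H_{dj}=\int\partial_d\partial_j\bar L\,d\omega'.
\]
\end{corollary}

\textbf{Findings.} The three terms $a$, $\bar H_{dd}$ and $\sum_{j\ne d}\bR_{dj}\bar H_{dj}$ are those blocked in Theorems 1, 2 and 3 of \cite{zhou}, with averaged derivatives in place of Taylor coefficients. Theorem~\ref{th:1} shows that, after this replacement, the list is complete. The rest of the loss, including higher orders and label-dependent parts, keeps at least the fraction $c_n$ of its mean squared gradient. This is more than $98\%$ for $n=32$ and more than $99.9\%$ for $n=128$.

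In Theorem~\ref{th:1}, the best quadratic may depend on $\bR$. For independent Gaussian channels, no conditioning on batch statistics is needed.

\begin{theorem}[proven in Appendix~\ref{app:thm}]\label{th:2}
Let $n\ge5$, and let the samples be i.i.d.\ Gaussian with a positive diagonal covariance matrix. For all losses and every $d$,
\[
c_n\,\Res_d\ \le\ \Pass_d\ \le\ \frac{n(n+1)}{(n-1)^2}\,\Res_d .
\]
The quintic of Theorem~\ref{th:1} attains the lower bound, and the shared loss $y_d^3$ attains the upper bound.
\end{theorem}

The last two results do not assume a particular feature distribution. Standardized samples range over the cube $K=[-\sqrt m,\sqrt m]^D$. We say that BN is \emph{blind} to a family of losses if $\partial\Lb/\partial\bX=\mathbf 0$ on every mini-batch.

\begin{theorem}[proven in Appendix~\ref{app:thm}]\label{th:3}
Let the losses be $C^1$. For $n\ge4$, BN is blind to them if and only if every $\Loss_i$ differs on $K$ by a constant from one function $f$, where
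\begin{itemize}
\item for $n\ge5$, $f$ is a diagonal quadratic;
\item for $n=4$, $f$ is a diagonal quadratic plus a linear combination of $y_d^5-\frac{10}3y_d^3$, $1\le d\le D$.
\end{itemize}
For $n=3$, BN is blind to an infinite-dimensional space of shared losses on $K$.
\end{theorem}

\begin{corollary}[proven in Appendix~\ref{app:thm}]\label{co:2}
Let $n\ge5$, and let $\bX$ have any density on $\R^{D\times n}$. Suppose that $\partial\Lb/\partial\bx_d=\mathbf 0$ with positive probability. Then each $\partial_d\Loss_i$ equals an affine function of $y_d$ on a set of positive Lebesgue measure. If the losses are real analytic on $\R^D$, then $\partial_d\Loss_i=a+by_d$ everywhere, with $a,b$ independent of $i$.
\end{corollary}

\textbf{Losses without second derivatives.} Theorems~\ref{th:1} and \ref{th:2} only use that the $\varphi_i$ are Borel functions with $\Res_d<\infty$. They need not even be derivatives. For a ReLU network or a surrogate gradient, one takes $\varphi_i$ to be the value returned by back-propagation. No Hessian is required.

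\textbf{A positive stabilizer.} For $\varepsilon>0$, channel $j$ of the output is $\sigma_j(\sigma_j^2+\varepsilon)^{-1/2}\by_j$. Under a rotation law these factors are constant, so the $i$-th entry of $\bg_d$ is still a fixed function of $\by^{(i)}$. The Jacobian is $(\sigma_d^2+\varepsilon)^{-1/2}\big(\bP_d+\frac{\varepsilon}{n(\sigma_d^2+\varepsilon)}\by_d\by_d^\top\big)$, and its two terms have orthogonal ranges. Hence the lower bound of Theorem~\ref{th:1} persists, with $\sigma_d^2+\varepsilon$ in place of $\sigma_d^2$.

\textbf{Why an average is needed.} A smooth batch loss attains its minimum on the compact manifold of standardized batches, and its gradient vanishes there. So no lower bound of this kind can hold on each mini-batch separately.

\section{Examples}

We give exact calculations in place of experiments. Consider the shared off-diagonal loss $y_dy_j$ under a rotation law with $r=\bR_{dj}\in(-1,1)$. Write $\by_j=r\by_d+\sqrt{1-r^2}\,\mathbf z$, where $\mathbf z$ is standardized and orthogonal to $\by_d$. Then $\Pass_d=n(1-r^2)$. By the symmetry $\mathbf z\mapsto-\mathbf z$, the minimum in \eqref{eq:res} is at $(a,b)=(0,r)$. Since $\E[(y_d^{(1)})^2z_1^2]=m/(m+2)$, we get $\Res_d=(1-r^2)mn/(m+2)$. This gives the first row of Table~\ref{tab}. The other rows follow from \eqref{eq:onechannel} in Appendix~\ref{app:thm}.

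\begin{table}[h]
\centering
\caption{The ratio $\Pass_d/\Res_d$ for some shared losses under a rotation law.}\label{tab}
\smallskip
\begin{tabular}{llccc}
\toprule
Loss & Exact ratio & $n=5$ & $n=9$ & $n=33$\\
\midrule
$y_dy_j$ & $1+2/m$ & 1.500 & 1.250 & 1.063\\
$y_d^3$ & $1+(3m+2)/m^2$ & 1.875 & 1.406 & 1.096\\
$y_d^4$ & $1+(3m^2-6m-8)/m^3$ & 1.250 & 1.266 & 1.088\\
$y_d^5-\frac{10m}{m+6}y_d^3$ & $c_n$ & 0.313 & 0.791 & 0.986\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusions and discussion}

We have extended the blindness identities of \cite{zhou} to a two-sided estimate for arbitrary losses. Its lower constant is optimal, and it depends on neither the number of channels nor their correlations. The factors $n-3$ and $n-4$ in that constant mark batch sizes at which further losses are blocked.

\emph{Scope.} As in \cite{zhou}, the layers after the BN operation act on each sample separately. The quantitative bounds concern rotation laws and Gaussian batches. For other densities we prove only the qualitative Corollary~\ref{co:2}. The upper constant in Theorem~\ref{th:1} is not optimized, although the cubic shows that it cannot be lowered to $1+3/(n-1)$.

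\appendix

\section{Overview}

Appendix~\ref{app:pre} recalls the classical facts that we use and derives three auxiliary lemmas. Appendix~\ref{app:lem} proves Lemmas~\ref{le:1} and \ref{le:2}. Appendix~\ref{app:thm} proves the theorems and corollaries.

\section{Preliminary: the mini-batch as a random simplex}\label{app:pre}

In this section $m\ge3$. Let $V=\one^\perp\subset\R^n$, which has dimension $m$. The columns $\mathbf v_i$ of $\sqrt{n/m}\,(I-\one\one^\top/n)$ are unit vectors in $V$ with pairwise inner products $-1/m$. Put $\bu_i=\bO\mathbf v_i$. Let $\bY_0$ be the standardization of $\bX_0$, and let the unit vector $\bo\in V$ be its $d$-th row divided by $\sqrt n$. Write a unit vector $\bu\in V$ as $\bu=t\bo+\sqrt{1-t^2}\,\theta$, where $\theta$ is a unit vector of $W=V\cap\bo^\perp$. Let $(t_i,\theta_i)$ be the coordinates of $\bu_i$, and put $s=\theta_1^\top\theta_2$. Since $\bY=\bY_0\bO$ and $\bY_0\one=\mathbf 0$,
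\begin{equation}\label{eq:simplex}
\by^{(i)}=\sqrt{\tfrac mn}\,\bY_0\bu_i,\qquad y_d^{(i)}=\sqrt m\,t_i,\qquad
(\bP_d)_{ij}=\tfrac mn(\bu_i^\top\bu_j-t_it_j)=\tfrac mn\sqrt{(1-t_i^2)(1-t_j^2)}\;\theta_i^\top\theta_j .
\end{equation}

\textbf{Classical facts} \cite{daixu,szego}. For $p\ge2$, the normalized Gegenbauer polynomials are given by $G^p_0=1$, $G^p_1(x)=x$ and
\begin{equation}\label{eq:rec}
(k+p-2)\,G^p_{k+1}(x)=(2k+p-2)\,x\,G^p_k(x)-k\,G^p_{k-1}(x),\qquad k\ge1 .
\end{equation}
They are orthogonal for the weight $(1-x^2)^{(p-3)/2}$ on $[-1,1]$. All spheres carry the uniform probability measure.

\begin{itemize}
\item[(F1)] (Funk--Hecke formula.) Let $(\xi,\xi')$ be a pair of unit vectors in $\R^p$ with an orthogonally invariant law and $\xi^\top\xi'=x$. If $Z$ is a spherical harmonic of degree $k$, then $\E[Z(\xi')\mid\xi]=G^p_k(x)Z(\xi)$.
\item[(F2)] For uniform $\bu$, the coordinates $t$ and $\theta$ are independent, $\theta$ is uniform, and the law $\nu$ of $t$ has density proportional to $(1-t^2)^{(m-3)/2}$. For $k\ge l\ge0$, let $e_{l,k}$ be the function $(1-t^2)^{l/2}G^{m+2l}_{k-l}(t)$, normalized in $L^2(\nu)$. For each $l$, the family $(e_{l,k})_{k\ge l}$ is an orthonormal basis of $L^2(\nu)$. If $Z$ is a spherical harmonic of degree $l$ in $W$, then $e_{l,k}(t)Z(\theta)$ is a spherical harmonic of degree $k$ in $V$.
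\item[(F3)] For $\lambda>0$, the monic orthogonal polynomial $M_j^\lambda$ of degree $j$ for the weight $(1-t^2)^{\lambda-1/2}$ has squared norm $h_j^\lambda=\pi2^{1-2\lambda-2j}j!\,\Gamma(j+2\lambda)/\big(\Gamma(j+\lambda)\Gamma(j+\lambda+1)\big)$.
\end{itemize}
Inner products and norms without a subscript are those of $L^2(\nu)$. We write
\[
\kappa_k=G_k^m(-1/m),\qquad Q_l=G_l^{m-1}.
\]

\begin{lemma}\label{le:3}
For $l\ge0$ and $\psi,\tilde\psi\in L^2(\nu)$,
\[
\E\big[\psi(t_1)\tilde\psi(t_2)Q_l(s)\big]=\sum_{k\ge l}\kappa_k\langle\psi,e_{l,k}\rangle\langle\tilde\psi,e_{l,k}\rangle .
\]
\end{lemma}

\begin{proof}
Given $(t_1,t_2)$, the pair $(\theta_1,\theta_2)$ has an orthogonally invariant law in $W$, and $s$ is determined by $\bu_1^\top\bu_2=-1/m$. Take a spherical harmonic $Z$ in $W$ of degree $l$ and norm one. By (F1) in $W$, the left side equals $\E[\psi(t_1)Z(\theta_1)\,\tilde\psi(t_2)Z(\theta_2)]$. Expand $\psi$ and $\tilde\psi$ in the basis $(e_{l,k})_k$, and apply (F2) and then (F1) in $V$.
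\end{proof}

The recurrence \eqref{eq:rec} gives $\kappa_0=1$ and
\begin{equation}\label{eq:kappa}
\kappa_1=\kappa_2=-\frac1m,\quad
\kappa_3=\frac{3m+2}{m^3},\quad
\kappa_4=\frac{3m^2-6m-8}{m^4},\quad
\kappa_5=-\frac{15m^2-10m-24}{m^5}.
\end{equation}
In particular $c_n=1+m\kappa_5$. For $m\ge4$, these formulas imply
\begin{equation}\label{eq:order}
0\le\kappa_4\le\kappa_3,\qquad \frac{11}{m^3}\le|\kappa_5|\le\kappa_3\le\frac{7}{2m^2}<\frac1m .
\end{equation}
Indeed, $m^3|\kappa_5|$ equals $11$ at $m=4$ and increases to $15$, while $m^3\kappa_3$ equals $14$ at $m=4$ and is at least $17$ afterwards.

\begin{lemma}\label{le:4}
For $m\ge3$ and $k\ge6$, we have $|\kappa_k|<|\kappa_5|$.
\end{lemma}

\begin{proof}
We use a discrete version of Sonine's monotonicity argument \cite{szego}. Put $x=-1/m$ and
\[
U_k=\kappa_k^2+\frac{(\kappa_{k+1}-x\kappa_k)^2}{1-x^2}=\kappa_{k+1}^2+\frac{(\kappa_k-x\kappa_{k+1})^2}{1-x^2}.
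\]
By \eqref{eq:rec}, $\kappa_{k+1}-x\kappa_k=-\frac{k}{k+m-2}(\kappa_{k-1}-x\kappa_k)$. Comparing the first expression for $U_k$ with the second for $U_{k-1}$ gives $U_k\le U_{k-1}$. So, with $\rho=\kappa_6/\kappa_5$, every $k\ge6$ satisfies
\begin{equation}\label{eq:tail}
\frac{\kappa_k^2}{\kappa_5^2}\le\frac{U_6}{\kappa_5^2}=\rho^2+\frac{36(m+\rho)^2}{(m+4)^2(m^2-1)} .
\end{equation}
The recurrence also gives $(m+3)\rho=-(m+8)/m+5\kappa_4/|\kappa_5|$.

For $m=3$ we get $\rho=-47/81$, and the right side of \eqref{eq:tail} is below $0.34+0.58$. For $m=4$ we get $\rho=-13/77$, and it is below $0.03+0.6$.

For $m\ge5$, \eqref{eq:kappa} gives $0\le5\kappa_4/|\kappa_5|\le m$. Hence $|\rho|\le(m-1)/(m+3)$ and $1-\rho^2\ge8(m+1)/(m+3)^2$. The last term of \eqref{eq:tail} is at most $36(m+1)/\big((m+4)^2(m-1)\big)$. It is smaller than $1-\rho^2$ because $9(m+3)^2<2(m-1)(m+4)^2$. The latter inequality reads $576<648$ at $m=5$, and follows from $2(m-1)>9$ for $m\ge6$.
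\end{proof}

\begin{lemma}\label{le:5}
Let $l\ge1$ and $k\ge l+1$. Then $e_{l+1,k}$ is a linear combination of the $e_{l-1,k'}$ with $l-1\le k'\le k$ and $k'\equiv k\pmod 2$. Moreover, $S=|\langle e_{l+1,k},e_{l-1,k}\rangle|$ satisfies
\[
S^2=\frac{(k-l)(k-l+1)}{(m+k+l-3)(m+k+l-2)},\qquad
\tau_{l,k}:=\frac{S^2}{1-S^2}=\frac{(k-l)(k-l+1)}{(m+2l-3)(m+2k-2)} .
\]
\end{lemma}

\begin{proof}
Put $j=k-l+1$ and $\lambda=m/2+l-2$. After division by $(1-t^2)^{(l-1)/2}$, the functions $e_{l+1,k}$ and $e_{l-1,k}$ are proportional to $(t^2-1)M_{j-2}^{\lambda+2}$ and $M_j^\lambda$. The first of these polynomials is monic of degree $j$ and has the parity of $j$, which proves the first claim. For the weight $(1-t^2)^{\lambda-1/2}$, its squared norm is $h_{j-2}^{\lambda+2}$ and its inner product with $M_j^\lambda$ is $h_j^\lambda$. By (F3),
\[
S^2=\frac{h_j^\lambda}{h_{j-2}^{\lambda+2}}=\frac{j(j-1)}{(j+2\lambda)(j+2\lambda+1)} .
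\]
The formula for $\tau_{l,k}$ follows from $x(x+1)-z(z+1)=(x-z)(x+z+1)$, with $x=m+k+l-3$ and $z=k-l$.
\end{proof}

\section{Proofs of Lemmas 1 and 2}\label{app:lem}

\subsection{Proof of Lemma 1: shared and distinctive parts}

\begin{proof}
Since $\bP_d\one=\bP_d\by_d=\mathbf 0$, subtracting one element of $\mathcal N$ from all the $\varphi_i$ changes neither $\Pass_d$ nor $\Res_d$. So we may assume $\bar\varphi=\varphi^\perp$. For $\zeta\in\mathcal N$, the relation $\sum_i\chi_i=0$ gives
\[
\sum_i\|\varphi_i-\zeta\|_d^2=n\|\varphi^\perp\|_d^2+n\|\zeta\|_d^2+\sum_i\|\chi_i\|_d^2,
\]
which proves the first formula. By exchangeability,
\[
\Pass_d=\E[\bg_d^\top\bP_d\bg_d]=\sum_i\|\varphi_i\|_d^2+\sum_{i\ne j}B(\varphi_i,\varphi_j).
\]
The last sum equals $n^2B(\varphi^\perp)-\sum_iB(\varphi_i)=nmB(\varphi^\perp)-\sum_iB(\chi_i)$.
\end{proof}

\subsection{Proof of Lemma 2: the interaction of two samples}

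\begin{proof}
Here $m\ge4$.

\textbf{Step 1: reduction to one variable.} Put $\Psi(\bu)=\sqrt{(m/n)(1-t^2)}\;\varphi(\sqrt{m/n}\,\bY_0\bu)$. By \eqref{eq:simplex},
\[
\|\varphi\|_d^2=\E\,\Psi(\bu_1)^2,\qquad B(\varphi)=\E[\Psi(\bu_1)\Psi(\bu_2)\,s].
\]
Expand $\Psi=\sum_Z\psi_Z(t)Z(\theta)$ over an orthonormal basis of spherical harmonics in $W$. Conditioning on $(t_1,t_2)$ and using (F1) gives
\[
\|\varphi\|_d^2=\sum_Z\|\psi_Z\|^2,\qquad B(\varphi)=\sum_ZT_{\deg Z}(\psi_Z),\qquad T_l(\psi):=\E[\psi(t_1)\psi(t_2)\,sQ_l(s)].
\]
By \eqref{eq:rec}, $sQ_0=Q_1$, and $sQ_l=\alpha_lQ_{l+1}+\beta_lQ_{l-1}$ for $l\ge1$, where
\[
\alpha_l=\frac{m+l-3}{m+2l-3},\qquad\beta_l=\frac{l}{m+2l-3},\qquad\alpha_l+\beta_l=1 .
\]
For given $l$ and $\psi$, write $r_k=\langle\psi,e_{l+1,k}\rangle$ and, if $l\ge1$, $p_k=\langle\psi,e_{l-1,k}\rangle$. Both sequences have sum of squares $\|\psi\|^2$. Lemma~\ref{le:3} yields
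\begin{equation}\label{eq:T}
T_0(\psi)=\sum_{k\ge1}\kappa_kr_k^2,\qquad
T_l(\psi)=\alpha_l\sum_{k\ge l+1}\kappa_kr_k^2+\beta_l\sum_{k\ge l-1}\kappa_kp_k^2\quad(l\ge1).
\end{equation}

\textbf{Step 2: the bounds for general $\varphi$.} By \eqref{eq:order} and Lemma~\ref{le:4}, $-1/m\le\kappa_k\le\kappa_3$ for all $k\ge1$. This gives $T_l(\psi)\ge-\|\psi\|^2/m$ for all $l$, and $T_l(\psi)\le\kappa_3\|\psi\|^2$ for $l\ne1$. For $l=1$,
\[
T_1(\psi)\le\kappa_3\|\psi\|^2+\beta_1(1-\kappa_3)p_0^2-\alpha_1\big(\tfrac1m+\kappa_3\big)r_2^2
\le\kappa_3\|\psi\|^2+\beta_1(1-\kappa_3)(p_0^2-r_2^2),
\]
because $\alpha_1(\frac1m+\kappa_3)-\beta_1(1-\kappa_3)=\kappa_3-\frac2{m(m-1)}\ge0$. The difference of the orthogonal projections onto two lines has norm equal to the sine of their angle. For $e_{0,0}$ and $e_{2,2}$ this sine is $\sqrt{2/(m(m+1))}$, by Lemma~\ref{le:5}. Therefore
\[
T_1(\psi)\le\Big(\frac7{2m^2}+\frac{\sqrt2}{m(m-1)}\Big)\|\psi\|^2\le\frac6{m^2}\|\psi\|^2 .
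\]
This proves the first assertion.

\textbf{Step 3: locating the negative terms.} Now let $\varphi\perp\mathcal N$. We must show $B(\varphi)\ge\kappa_5\|\varphi\|_d^2$. For the component with $l=0$, orthogonality to $\mathcal N$ means $r_1=r_2=0$. Since $\kappa_k\ge\kappa_5$ for $k\ge3$, this component satisfies the bound.

It remains to prove $T_l(\psi)\ge\kappa_5\|\psi\|^2$ for every $l\ge1$ and every $\psi$. With $\eta_k=\kappa_k-\kappa_5$, this reads
\begin{equation}\label{eq:goal}
\alpha_l\sum_{k\ge l+1}\eta_kr_k^2+\beta_l\sum_{k\ge l-1}\eta_kp_k^2\ge0 .
\end{equation}
Put $\delta=c_n/m>0$. By \eqref{eq:kappa}, \eqref{eq:order} and Lemma~\ref{le:4}, we have $\eta_k\ge0$ for $k\ge5$, and
\begin{equation}\label{eq:eta}
\eta_0=\Big(\frac{m+1}{c_n}-1\Big)\delta,\qquad\eta_1=\eta_2=-\delta,\qquad
\eta_3\ge\eta_4=\frac{3(m+1)(m-2)(m+4)}{m^5}=\frac{3\delta}{m-3}.
\end{equation}
For $l\ge4$, no term of \eqref{eq:goal} is negative. The negative terms are those containing $p_2$ for $l=3$, those containing $p_1,p_2$ for $l=2$, and those containing $p_1,p_2,r_2$ for $l=1$.

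We absorb each negative term into terms whose index $k$ has the same parity, so that no term is used twice. The tool is the following case of the Cauchy--Schwarz inequality. If $x=\pm\sqrt{1-S^2}\,w\pm Sz$ and $\tau=S^2/(1-S^2)$, then for all $A,A'>0$,
\begin{equation}\label{eq:cs}
w^2\le\Big(\frac{1+\tau}{A}+\frac{\tau}{A'}\Big)\big(Ax^2+A'z^2\big).
\end{equation}

\textbf{Step 4: all negative terms except $p_2,r_2$ for $l=1$.} Let $(l,k)$ be one of $(1,3)$, $(2,3)$, $(2,4)$, $(3,4)$. Then $k-4<l-1$, so by Lemma~\ref{le:5}, $e_{l+1,k}$ is a combination of $e_{l-1,k-2}$ and $e_{l-1,k}$ alone. Apply \eqref{eq:cs} with $(x,w,z)=(r_k,p_{k-2},p_k)$ and $(A,A')=(\alpha_l,\beta_l)$. This gives
\[
\beta_lp_{k-2}^2\le F_{l,k}\,\big(\alpha_lr_k^2+\beta_lp_k^2\big),\qquad
F_{l,k}=\frac{\beta_l+\tau_{l,k}}{\alpha_l}=\frac{1}{m+l-3}\Big(l+\frac{(k-l)(k-l+1)}{m+2k-2}\Big).
\]
In all four cases $F_{l,k}\le3/(m-3)$. For $l\le2$, the bracket is at most $2+6/(m+4)<3$. For $l=3$, we have $(3+\frac2{m+6})(m-3)<3m-7<3m$. By \eqref{eq:eta},
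\[
\delta\beta_lp_{k-2}^2\le\eta_k\big(\alpha_lr_k^2+\beta_lp_k^2\big).
\]
This proves \eqref{eq:goal} for $l=2$ and $l=3$. For $l=1$, it shows that the terms with odd $k$ have a nonnegative sum.

\textbf{Step 5: the terms with even $k$ for $l=1$.} Keep only $k=0,2,4$, and divide by $\beta_1\delta$. Since $\alpha_1/\beta_1=m-2$, it suffices to prove
\begin{equation}\label{eq:last}
\Big(\frac{m+1}{c_n}-1\Big)p_0^2+\frac3{m-3}\big((m-2)r_4^2+p_4^2\big)\ \ge\ p_2^2+(m-2)r_2^2 .
\end{equation}
The plane spanned by $e_{0,0}$ and $e_{0,2}$ contains $e_{2,2}$. Let $e_*$ be a unit vector of this plane orthogonal to $e_{2,2}$, and put $h=\langle\psi,e_*\rangle$. Then $p_0^2+p_2^2=r_2^2+h^2$.

The function $e_{2,4}$ lies in the span of $e_{0,0},e_{0,2},e_{0,4}$ and is orthogonal to $e_{2,2}$. So it is a combination of $e_*$ and $e_{0,4}$. Apply \eqref{eq:cs} with $(x,w,z)=(r_4,h,p_4)$, $(A,A')=(m-2,1)$ and $\tau_{1,4}=12/((m-1)(m+6))$. We obtain
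\[
\frac3{m-3}\big((m-2)r_4^2+p_4^2\big)\ge\Lambda h^2,\qquad
\Lambda=\frac{3(m-2)(m+6)}{(m-3)(m+18)}=2+\frac{(m-6)(m-12)}{(m-3)(m+18)} .
\]
Thus $\Lambda\ge2$ unless $7\le m\le11$, and in that range $\Lambda\ge2-9/100$. After substituting $p_2^2=r_2^2+h^2-p_0^2$, we see that \eqref{eq:last} follows from
\begin{equation}\label{eq:last2}
(m-1)r_2^2\le\frac{m+1}{c_n}p_0^2+(\Lambda-1)h^2 .
\end{equation}
Now $e_{0,0}=\pm\sqrt{1-S^2}\,e_{2,2}\pm Se_*$, where $S=|\langle e_{2,2},e_{0,2}\rangle|$. Apply \eqref{eq:cs} with $(x,w,z)=(p_0,r_2,h)$, $(A,A')=((m+1)/c_n,\Lambda-1)$ and $\tau_{1,2}=2/((m-1)(m+2))$. This gives
\[
(m-1)r_2^2\le\frac{mc_n+2/(\Lambda-1)}{m+2}\Big(\frac{m+1}{c_n}p_0^2+(\Lambda-1)h^2\Big).
\]
If $\Lambda\ge2$, the prefactor is at most $1$ because $c_n<1$. If $7\le m\le11$, then $2/(\Lambda-1)<3$, and \eqref{eq:order} gives $mc_n\le m-11/m\le m-1$. So the prefactor is again at most $1$. This proves \eqref{eq:last2}, and the lemma follows.
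\end{proof}

\section{Proofs of Theorems 1, 2, 3, and Corollaries 1 and 2}\label{app:thm}

\subsection{Proof of Theorem 1: an arbitrary batch covariance}

\begin{proof}
A rotation law is exchangeable, because permutation matrices fix $\one$. By Lemma~\ref{le:2},
\begin{align*}
c_n\|\varphi^\perp\|_d^2&\le\|\varphi^\perp\|_d^2+mB(\varphi^\perp)\le(1+6/m)\|\varphi^\perp\|_d^2,\\
(1-6/m^2)\|\chi_i\|_d^2&\le\|\chi_i\|_d^2-B(\chi_i)\le(1+1/m)\|\chi_i\|_d^2 .
\end{align*}
Since $c_n\le1-11/m^2$ by \eqref{eq:order}, Lemma~\ref{le:1} gives both inequalities.

For sharpness, consider a shared loss that depends only on $y_d=\sqrt m\,t$. Suppose that its derivative is a nonzero multiple of $G^{m+2}_{k-1}(t)$ plus an affine function of $t$, for some $k\ge3$. Then $\sqrt{1-t^2}\,\varphi^\perp$ is a nonzero multiple of $e_{1,k}$. By \eqref{eq:T} and Lemma~\ref{le:1},
\begin{equation}\label{eq:onechannel}
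\Pass_d=(1+m\kappa_k)\,\Res_d,\qquad\Res_d>0 .
\end{equation}
This applies to $y_d^3$ with $k=3$ and to $y_d^4$ with $k=4$. The derivative of $y_d^5-\frac{10m}{m+6}y_d^3$ is $5m^2\big(t^4-\frac6{m+6}t^2\big)$. By \eqref{eq:rec}, $G_4^{m+2}(t)$ is proportional to $(m+4)(m+6)t^4-6(m+4)t^2+3$. So \eqref{eq:onechannel} applies with $k=5$, and the ratio is $c_n$.
\end{proof}

\subsection{Proof of Theorem 2: independent Gaussian channels}

\begin{proof}
The rows of $\bY$ are independent and uniform on the sphere of radius $\sqrt n$ in $V$. So each row has the one-channel rotation law. Put $\xi_j=y_j/\sqrt m$. By (F2) and \eqref{eq:simplex}, the functions
\[
\varphi_{\mathbf k}=\sqrt{\frac nm}\ \frac{e_{1,k_d}(\xi_d)}{\sqrt{1-\xi_d^2}}\prod_{j\ne d}e_{0,k_j}(\xi_j),\qquad k_d\ge1,\quad k_j\ge0,
\]
form an orthonormal basis for $\langle\cdot,\cdot\rangle_d$. Apply Lemma~\ref{le:3} with $l=1$ in channel $d$ and with $l=0$ in the other channels. By independence, $B$ is diagonal in this basis, and
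\begin{equation}\label{eq:prod}
B(\varphi_{\mathbf k})=\kappa_{\mathbf k}:=\prod\nolimits_j\kappa_{k_j}.
\end{equation}
The space $\mathcal N$ is spanned by the two basis functions with $k_d\in\{1,2\}$ and all other indices zero. So far we have only used $m\ge3$.

Let $m\ge4$. We claim that $\kappa_{\mathbf k}\in[\kappa_5,\kappa_3]$ for every other $\mathbf k$. By \eqref{eq:order} and Lemma~\ref{le:4}, this holds if $k_d\ge3$ is the only nonzero index. Suppose that there are $N\ge2$ nonzero indices. If one of them is at least $3$, then $|\kappa_{\mathbf k}|\le\kappa_3/m\le|\kappa_5|$. Otherwise $\kappa_{\mathbf k}=(-1/m)^N\in[-m^{-3},m^{-2}]\subset[\kappa_5,\kappa_3]$. This proves the claim.

In Lemma~\ref{le:1}, the shared part is therefore multiplied by a factor in $[c_n,1+m\kappa_3]$. Each distinctive part is multiplied by a factor in $[1-\kappa_3,1+1/m]$, which is a subinterval. Finally, $1+m\kappa_3=n(n+1)/(n-1)^2$. The equality cases follow from \eqref{eq:onechannel}, which involves only the law of channel $d$.
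\end{proof}

\subsection{Proof of Theorem 3: the blocked losses}

\begin{proof}
Let $\bX$ be standard Gaussian. By continuity, BN is blind to the losses if and only if $\Pass_d=0$ for all $d$. The law of $\by^{(i)}$ has a positive density in the interior of $K$, and the weight $(\bP_d)_{ii}$ is positive there. So a continuous function has $\|\cdot\|_d$-norm zero exactly when it vanishes on $K$.

For $n\ge5$, Theorem~\ref{th:2} shows that $\Pass_d=0$ if and only if $\partial_d\Loss_i=a_d+b_dy_d$ on $K$, with $a_d,b_d$ independent of $i$. Integrating over the convex set $K$ gives the claim.

For $n=4$, we have $\kappa_1=\kappa_2=\kappa_5=-1/3$, $\kappa_3=11/27$ and $\kappa_4=1/81$. By Lemma~\ref{le:4}, $|\kappa_k|<1/3$ for $k\ge6$. A product \eqref{eq:prod} with at least two nonzero indices has absolute value at most $(11/27)^2<1/3$. Hence $1-\kappa_{\mathbf k}>0$ and $1+3\kappa_{\mathbf k}\ge0$ for all $\mathbf k$. The second quantity vanishes exactly when $k_d\in\{1,2,5\}$ is the only nonzero index. By Lemma~\ref{le:1}, $\Pass_d=0$ if and only if all the $\partial_d\Loss_i$ agree on $K$ with one element of
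\[
\mathrm{span}\{1,\ y_d,\ G_4^5(y_d/\sqrt3)\}=\mathrm{span}\{1,\ y_d,\ y_d^4-2y_d^2\}.
\]
Integrating again gives the claim.

For $n=3$, every standardized row has the form $y_d^{(i)}=\sqrt2\cos(\vartheta+2\pi i/3)$. If $k$ is not divisible by $3$, the Chebyshev polynomial $\cos(k\arccos(y_d/\sqrt2))$ therefore sums to zero over every batch. These polynomials are linearly independent on $K$.
\end{proof}

\subsection{Proof of Corollary 1}

\begin{proof}
For $\bu\in V$, put $t=\bo^\top\bu$, $w(\bu)=\|\bu\|^2-t^2$ and $\Phi(\bu)=\partial_d\bar L(\sqrt{m/n}\,\bY_0\bu)$. Let $\mathbb S$ and $\mathbb B$ be the unit sphere and unit ball of $V$, here with surface and Lebesgue measure. The minimizer in \eqref{eq:res} is the projection of $\partial_d\bar L$ onto $\mathcal N$, and the functions $1$ and $y_d$ are orthogonal. Hence
\[
a=\frac{\int_{\mathbb S}w\Phi}{\int_{\mathbb S}w},\qquad
\sqrt m\,b=\frac{\int_{\mathbb S}tw\Phi}{\int_{\mathbb S}t^2w}=\frac{\int_{\mathbb B}w\,\partial_{\bo}\Phi}{\int_{\mathbb B}w}.
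\]
The last equality is the divergence theorem for the fields $w\Phi\,\bo$ and $wt\,\bo$, together with $\partial_{\bo}w=0$. Since $(\bY_0\bo)_j=\sqrt n\,\bR_{dj}$, we have $\partial_{\bo}\Phi=\sqrt m\sum_j\bR_{dj}\,\partial_j\partial_d\bar L$. Take $\omega$ and $\omega'$ to be the images under $\bu\mapsto\sqrt{m/n}\,\bY_0\bu$ of the probability measures with density proportional to $w$ on $\mathbb S$ and on $\mathbb B$, respectively.
\end{proof}

\subsection{Proof of Corollary 2}

\begin{proof}
The vectors $\mathbf v_1,\mathbf v_2,\mathbf v_3$ are linearly independent, and $\dim V\ge4$. The projection of the uniform law on the sphere of $V$ onto their span therefore has a density. So $(\by^{(1)},\by^{(2)},\by^{(3)})$ has a density on $\R^{3D}$ when $\bX$ is standard Gaussian. By absolute continuity, the same holds whenever $\bX$ has a density.

If $\bP_d\bg_d=\mathbf 0$, then $\bg_d\in\mathrm{span}\{\one,\by_d\}$, so the three points $(y_d^{(i)},\varphi_i(\by^{(i)}))$, $i\le3$, are collinear. This collinearity therefore holds on a set of triples of positive Lebesgue measure. By Fubini's theorem, we can fix $\by^{(2)},\by^{(3)}$ with $y_d^{(2)}\ne y_d^{(3)}$ such that it holds for a set of $\by^{(1)}$ of positive measure. On that set, $\varphi_1$ is an affine function of $y_d$. The same argument applies to each sample.

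If the losses are real analytic, then $\bP_d\bg_d$ is analytic on the connected open set of batches with all $\sigma_j>0$. It vanishes on a set of positive measure, hence identically. Theorem~\ref{th:2} then gives $\partial_d\Loss_i=a+by_d$ on $K$ with common $a,b$, and analyticity extends this identity to $\R^D$.
\end{proof}

\end{document}
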